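\documentclass[a4paper,11pt,oneside]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\lip}[1]{\nrm{#1}_{\mathrm{Lip}}}
\newcommand{\iprd}[1]{\langle #1 \rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\lag}{lag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aext}{ae}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A $(\log n)^{2/3-o(1)}$ Lower Bound for Lipschitz Extension\\ with Applications to Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Regression by Lipschitz extension predicts new labels by extending a map from the $n$ sample points to the whole input space. Between Hilbert spaces this does not increase the Lipschitz constant. For metric inputs and normed outputs, the worst-case increase has been an open question since the work of Johnson, Lindenstrauss and Schechtman in the 1980s. The published bounds are $\Omega(\sqrt{\log n})$ and $O(\log n/\log\log n)$, and the exponent $1/2$ in the lower bound dates from 1984. We prove that the increase can be $(\log n)^{2/3}/(\log\log n)^{O(1)}$, even when the labels need only be fitted approximately. The proof uses a tower of lamplighter graphs over graphs of large girth, together with a chain of trace estimates that passes from each level of the tower to the next.
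\end{abstract}

\section{Introduction.}\label{sec:intro}

\paragraph{Regression.}
One approach to nonparametric regression first adjusts the labels of the sample until they satisfy a Lipschitz condition, and then extends the resulting map to the test points. \citet{GKK} developed this approach for metric inputs and real outputs, and \citet{ZBKM} for Hilbert inputs and Hilbert outputs. Both rely on an extension theorem that preserves the Lipschitz constant, due to \citet{McShane} in the first case and to \citet{Kirszbraun} in the second.

\paragraph{Lipschitz extension.}
The natural common generalization allows any metric on the inputs and any norm on the outputs. It covers, for example, labels that are probability distributions compared in the earthmover distance. Extension now has a cost. Let $\aext(n)$ be the least number such that every $1$-Lipschitz map from at most $n$ points of a metric space into a Banach space has an $\aext(n)$-Lipschitz extension to the whole space. The best published bounds that we know of are
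\[
c\sqrt{\log n}\;\le\;\aext(n)\;\le\;C\,\frac{\log n}{\log\log n}.
\]
The lower bound is due to \citet{NR} and the upper bound to \citet{LN}.

\paragraph{Motivation and contribution.}
\citet{ZBKM} note that Kirszbraun's theorem fails for general norms. The quantity $\aext(n)$ measures what this failure costs any method of their kind, whatever its running time. If either the inputs or the outputs lie in a Hilbert space, the cost is $O(\sqrt{\log n})$ \citep{JL,LN}, and the examples in the literature leave open the possibility that the same is true in general. We show that it is not. The general problem is harder by a power of $\log n$.

\paragraph{Related work.}
\citet{JL} proved a lower bound of order $\sqrt{\log n/\log\log n}$, and \citet{JLS} an upper bound of order $\log n$. The two later improvements quoted above changed only the $\log\log n$ factors. \citet{MM} related extension problems of this type to vertex sparsifiers. Extension between a fixed pair of spaces is a different question, on which there has been recent progress: \citet{Naor26} answered Ball's question about maps from Hilbert space to $L_1$.

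The exponent $2/3$ also appears in the integrality gap of \citet{ST} for $0$-extension. That result rules out random retractions onto the sample. It does not bound $\aext(n)$ from below, since an extension into a Banach space may use linear combinations of the labels and benefit from cancellation.

Several ideas below are borrowed. Placing the sample at the ends of long pendant edges, with a transportation norm on the labels, follows \citet{NR}. Random coverings of large girth with several edge lengths are used by \citet{ST}. Comparing a sequence of normalized traces is the method of \citet{Enflo}, and moving lamps according to a position in a base graph is the classical lamplighter construction. The new ingredients are the tower itself and the estimates that connect its levels.

\paragraph{Main results.}
We prove the following theorem.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the following holds for all large $n$, with
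\[
K_n=\frac{c\,(\log n)^{2/3}}{(\log\log n)^{19}}.
\]
There are a finite metric space $X$, a subset $S\subset X$ of at most $n$ points, a finite-dimensional normed space $Y$ and a $1$-Lipschitz map $f:S\to Y$ such that every point of $X$ is within distance $1$ of $S$, and every $K_n$-Lipschitz map $F:X\to Y$ satisfies
\[
\max_{x\in S}\nrm{F(x)-f(x)}>K_n .
\]
In particular, $\aext(n)\ge K_n$.
\end{theorem}

In terms of regression, the sample is noiseless and $1$-Lipschitz, and every test point is close to it. Nevertheless, no $K_n$-Lipschitz predictor fits it, even after each label is moved by up to $K_n$. An $n$-point space has doubling dimension at most $\log_2 n$. Hence the theorem also shows that the $O(\mathrm{ddim})$ extension bound of \citet{LN} cannot be replaced by $O(\mathrm{ddim}^{\,\alpha})$ for any $\alpha<2/3$.

Section~\ref{sec:instance} describes the instance and Section~\ref{sec:lower} proves the lower bound. The standard results that we use are stated in Appendix~\ref{app:quoted}, and the probabilistic estimates are proved in Appendix~\ref{app:labels}.

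\section{Formal setup.}\label{sec:setup}

\paragraph{Metric space.}
Graphs carry their shortest-path metric, denoted $\dist$, and $\lip{g}$ is the Lipschitz constant of $g$. A walk is \emph{reduced} if it never immediately retraces an edge. Every walk has a unique reduction, and the vertices and edges of the reduction occur in the original walk. We write $\E$ for the uniform average over a finite set.

\paragraph{McShane theorem.}
A real function on a subset of a metric space extends to the whole space with the same Lipschitz constant \citep{McShane}. After truncation, the extension also has the same supremum norm.

\paragraph{Parameters.}
Let $d$ be a sufficiently large power of $8$ and let $\lambda=\log_2 d$. Put
\[
r=\frac{d^{2/3}}{\lambda^{10}},\qquad K=\frac{r}{\lambda^4},\qquad r_j=2^jr,\qquad
T=\frac{\lambda}{3},\qquad \delta_t=2^td^{1/3}\quad(0\le t\le T),
\]
\[
N=d^{30},\qquad D=d\lambda^5,\qquad R=\lfloor\sqrt d/\lambda\rfloor,\qquad h=2\pi/R .
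\]
Thus $\delta_T=d^{2/3}$ and $h=\Theta(\lambda/\sqrt d)$. All implied constants are absolute, and $o(1)$ refers to $d\to\infty$. The elements of $[d]$ are called \emph{sites} and the elements of $[D]$ are called \emph{lamps}. Each lamp $p$ belongs to a site $i(p)$, and each site has $\lambda^5$ lamps.

\section{The hard instance}\label{sec:instance}

\paragraph{Overview.}
This paragraph is informal and is not used in the proofs. An extension assigns a signed measure $\mu_x$ to each vertex $x$ of a graph. Think of $\mu_x$ as the distribution of a follower $z$, who may travel $K$ times as fast as $x$. The graph has levels $0,\dots,\lambda$, and edges of level $j$ have length $2^j$. The norm on the labels forces the follower to copy the moves of $x$ at the top level, and forbids this at the bottom level. We arrange that copying level $j$ requires copying level $j-1$.

The link between the two levels is a system of lamps. Moves of level $j-1$ perturb the lamps at the \emph{active} sites. Moves of level $j$ make each site perform a random walk, toward or away from the active region. Some edges of level $j$ are gates, which open only if a lamp far from the active region has a prescribed value. A follower who does not copy level $j-1$ loses track of the active lamps, and must correct them before they are tested by a gate. If it does so at distance about $\delta$ from the active region, it has $d/\delta$ lamps to correct per step, and it must travel about $\min\{\delta^2,\sqrt{d\delta}\}$ steps to reactivate them. For every $\delta$, one of these two costs is at least $d^{2/3}$.

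\subsection{The funnel}

The sites walk on the following tree $\Phi$. For $0\le t\le T$, \emph{block} $t$ consists of $2^{T-t}$ disjoint paths, each with vertices numbered $1,\dots,4\delta_t$. For $t<T$, split the paths of block $t$ into pairs and assign the pairs bijectively to the paths of block $t+1$. Join the last vertices of the two paths in a pair to the first vertex of the assigned path. All blocks have the same size, and $|\Phi|=4(T+1)\delta_T\le d$.

The vertices of block $0$ are \emph{active}. A vertex is \emph{$t$-frozen} if its distance from block $0$ is at least $\delta_t$. Fix a proper edge coloring of $\Phi$ with three colors. A color $c$ acts on $\Phi$ as an involution: it swaps the ends of each edge of color $c$ and fixes all other vertices. Write
\[
\Delta\psi(\xi)=\frac13\sum_{c=1}^3\psi(c\xi)-\psi(\xi).
\]
At the vertex numbered $a\in[\delta_t,3\delta_t]$ on a path of block $t$, put
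\[
q_t=4(T+1)\sin^2\frac{\pi(a-\delta_t)}{2\delta_t},
\]
and put $q_t=0$ elsewhere.

\begin{lemma}\label{lem:funnel}
\begin{enumerate}
\item[(a)] The function $q_t$ has mean $1$ on $\Phi$. Also $0\le q_t=O(\lambda)$, $\lip{q_t}=O(\lambda/\delta_t)$ and $|\Delta q_t|=O(\lambda/\delta_t^2)$.
\item[(b)] For $0\le t<T$ there is a function $\psi_t$ with $\Delta\psi_t=q_{t+1}-q_t$ and $\lip{\psi_t}=O(\lambda\delta_t)$.
\item[(c)] For $t\ge1$, every vertex within distance $1$ of the support of $q_t$ is $t$-frozen, and so are both ends of every edge across which $\psi_t$ changes. Every vertex within distance $\delta_0$ of the support of $q_0$ is active.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum of $q_t$ over a path of block $t$ is $4(T+1)\delta_t$. The claims about $q_t$ follow from this and the formula. Root $\Phi$ at the last vertex of block $T$. Let the increment of $\psi_t$ from a vertex $\xi$ to its parent be three times the sum of $q_{t+1}-q_t$ over the subtree rooted at $\xi$. Then $\Delta\psi_t=q_{t+1}-q_t$, and the increments are $O(\lambda\delta_t)$. A path of block $t+1$ carries as much $q_{t+1}$-mass as the two paths below it carry $q_t$-mass. So the increment vanishes unless $\xi$ is in block $t+1$, or is in block $t$ and has number greater than $\delta_t$.
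\end{proof}

\subsection{The tower}

\paragraph{Letters.}
Each level $j\in\{0,\dots,\lambda\}$ has $N$ \emph{free letters}. Each level $j\ge1$ also has a \emph{gate letter} $(j,p,a)$ for every $p\in[D]$ and $a\in\Z_R$. There are at most $d^{31}$ letters in all. By Theorem~\ref{thm:girth} there is a graph $\Gamma$ of girth greater than $d$, with $\exp(O(d\lambda))$ vertices, whose edges are labeled by letters so that each letter appears exactly once at each vertex. A letter $s$ acts on $\Gamma$ by moving each vertex $\kappa$ along its edge labeled $s$, to the vertex $s\kappa$. Give each edge of $\Gamma$ an independent uniformly random \emph{color vector} in $\{1,2,3\}^d$.

\paragraph{Base graphs.}
Level $j$ has a key $\kappa_j\in\Gamma$ and a position vector $\xi_j\in\Phi^d$. A letter $s$ of level $l$ replaces $\kappa_j$ by $s\kappa_j$ for every $j\le l$. If $s$ is free, it also applies the color vector of the edge $\{\kappa_l,s\kappa_l\}$ to $\xi_l$, coordinate by coordinate. It changes no other position vector.

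Let $B_j$ be the graph whose vertices are all tuples $u=(\kappa_l,\xi_l)_{l\ge j}$, with a unit edge $\{u,su\}$ for each letter $s$ of level at least $j$. A reduced walk in $B_j$ projects, through $\kappa_j$, to a reduced walk in $\Gamma$. So $B_j$ has girth greater than $d$. It has $\exp(O(d\lambda^2))$ vertices.

\paragraph{Lamps.}
For $j\ge1$, give each oriented edge $e$ of $B_{j-1}$ a vector $v_j(e)\in\{-1,0,1\}^D$ that changes sign when $e$ is reversed. If the position $\xi_{j,i(p)}$ is active at both ends of $e$, the entry $v_j(e)_p$ is a uniformly random sign, independent of all other choices. Otherwise it is $0$. For a walk $\gamma$ in $B_{j-1}$, let $v_j(\gamma)$ be the sum of $v_j(e)$ along $\gamma$. This sum depends only on the reduction of $\gamma$.

A \emph{state} $x$ consists of all the keys and position vectors, together with lamp vectors $\theta_1,\dots,\theta_\lambda\in\Z_R^D$. Let $u_j(x)$ be its image in $B_j$. A letter $s$ of level $l$ acts on the keys and positions as above. In addition, for every $j\le l+1$ it adds to $\theta_j$ the vector $v_j$ of the edge from $u_{j-1}(x)$ to $su_{j-1}(x)$. Every letter acts on the states as an involution.

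\paragraph{The state graph.}
A free letter is always \emph{open}. The gate letter $(j,p,a)$ is open at $x$ if
\[
q_T(\xi_{j,i(p)}(x))>0\qquad\text{and}\qquad\theta_{j,p}(x)=a .
\]
In that case the letter changes neither $\xi_j$ nor $\theta_{j,p}$, so it is also open at the image of $x$. Whenever a letter $s$ of level $j$ is open at $x$, join $x$ to $sx$ by an edge of length $2^j$.

\subsection{Properties of the random labels}

Fix $j\ge1$ and a vertex $u$ of $B_j$. Write $\xi$ for its level-$j$ position vector and $v=v_j$. For a free letter $s$ of level $j$, write $\xi^s$ for the level-$j$ position vector of $su$. We call $u$ \emph{good} if it has the following four properties.

\begin{enumerate}
\item[(P1)] For every $t$, $\bigl|\frac1d\sum_iq_t(\xi_i)-1\bigr|\le\frac1{10}$.
\item[(P2)] Let $0\le t\le T$ and $\rho\le\min\{d/2,\delta_t^2/\lambda^2\}$. Along any walk in $B_j$ of length at most $\rho$ from $u$, there are at most $\lambda^2\rho^2/\delta_t^2$ sites $i$ whose level-$j$ position ever reaches distance $\delta_t$ from $\xi_i$.
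\item[(P3)] Let $\psi:\Phi\to\R$ be $G$-Lipschitz and let $W\in[-1,1]^d$. Put
\[
Z_s=\frac1d\sum_i\bigl(\psi(\xi_i^s)-\psi(\xi_i)\bigr)W_i,\qquad
\bar Z=\frac1d\sum_i\Delta\psi(\xi_i)W_i .
\]
Then $|\E_sZ_s-\bar Z|\le2Gd^{-10}$, and $|Z_s-\bar Z|\le G\lambda/\sqrt d$ for all but a $3d^{-10}$ fraction of the letters $s$.
\item[(P4)] Let $w\in\R^D$ and let $u'$ be a vertex of $B_{j-1}$. For all but at most $d$ letters $s$, every walk $\gamma$ in $B_{j-1}$ of length at most $2r$ from $u'$ satisfies
\[
\Bigl|\frac1D\sum_p\bigl(\psi_0(\xi^s_{i(p)})-\psi_0(\xi_{i(p)})\bigr)
\bigl(\cos(w_p+hv(\gamma)_p)-\cos w_p\bigr)\Bigr|\le\frac1{100}.
\]
\end{enumerate}
A state $x$ is \emph{good} if $u_j(x)$ is good for every $j\ge1$, and \emph{bad} otherwise.

\begin{lemma}\label{lem:labels}
The color vectors and signs can be chosen so that at most a $d^{-10}$ fraction of the states is bad and the following hold for every $j\ge1$.
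\begin{enumerate}
\item[(G1)] Every walk $\gamma$ in $B_{j-1}$ of length $m\le d$ satisfies $\nrm{v_j(\gamma)}_2^2\le4mD$.
\item[(G2)] Let $\gamma,\gamma'$ be edge-disjoint reduced walks in $B_{j-1}$ of length at most $d$, and let $\xi\in\Phi^d$. Let $m_p$ be the number of their edges $e$ with $v_j(e)_p\ne0$. Then
\[
\frac1D\sum_pq_0(\xi_{i(p)})\Bigl(\cos\bigl(hv_j(\gamma')_p-hv_j(\gamma)_p\bigr)-(\cos h)^{m_p}\Bigr)\le10^{-4}.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:labels}. Fix such a choice. Let $V$ be a connected component of the state graph in which at most a $d^{-10}$ fraction of the states is bad. Then
\begin{equation}\label{eq:size}
\log|V|=O(d\lambda^2+\lambda D\log R)=O(d\lambda^7).
\end{equation}

\subsection{The sample}\label{sec:sample}

Attach to each $x\in V$ a new vertex $x^\circ$ by an edge of length $r$. Let $X$ be the resulting metric space and let $S=\{x^\circ:x\in V\}$. Let $Y$ be the space of vectors in $\R^V$ with coordinate sum zero, normed by
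\[
\nrm{\mu}=\max\Bigl\{r\nrm{\mu}_1,\ \sup_{\lip{g}\le1}\iprd{\mu,g}\Bigr\},
\]
where $g$ ranges over real functions on $V$. Write $\mathbf 1_x$ for the unit vector at $x$, fix $o\in V$, and put $f(x^\circ)=\mathbf 1_x-\mathbf 1_o$. This map is $1$-Lipschitz, since $\nrm{\mathbf 1_x-\mathbf 1_z}\le\max\{2r,\dist(x,z)\}$.

\section{The lower bound}\label{sec:lower}

\paragraph{Problem statement.}
Suppose that $F:X\to Y$ is $K$-Lipschitz and that $\nrm{F-f}\le Kr$ on $S$. We will derive a contradiction. The signed measures $\mu_x=F(x)+\mathbf 1_o$, for $x\in V$, satisfy
\begin{equation}\label{eq:kernel}
\nrm{\mu_x-\mu_z}\le K\dist(x,z),\qquad
\nrm{\mu_x-\mathbf 1_x}\le2Kr,\qquad
\nrm{\mu_x}_1\le1+2K .
\end{equation}
For $g:V\times V\to\R$, define the trace
\[
\Tr g=\E_{x\in V}\iprd{\mu_x,g(x,\cdot)} .
\]
We write $A\approx B$ if $A-B=O(\lambda^{-3})$. Note that $K\lambda/r=\lambda^{-3}$. Our goal is to connect $1$ to $0$ by $O(\lambda^2)$ such relations.

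\subsection{Traces and flows}

\paragraph{Flows.}
By the last bound in \eqref{eq:kernel},
\begin{equation}\label{eq:small}
\Tr g\approx0\quad\text{if $|g|=O(d)$ everywhere and $|g(x,\cdot)|=O(\lambda/r)$ for good $x$.}
\end{equation}

A \emph{family of level $j$} is a finite family of involutions $s$ of $V$ with $\dist(x,sx)\le2^j$ for all $x$. The free letters of level $j$ form one. A \emph{flow} for the family is a collection of functions $\phi_s:V\times V\to\R$ with $\phi_s(sx,z)=-\phi_s(x,z)$. Its divergence is $\dv\phi=\E_s\phi_s$. The substitution $x\mapsto sx$ gives
\[
\Tr\dv\phi=\tfrac12\,\E_x\E_s\iprd{\mu_x-\mu_{sx},\phi_s(x,\cdot)} .
\]
So the first bound in \eqref{eq:kernel} implies
\begin{equation}\label{eq:flow}
|\Tr\dv\phi|\le K2^j\min\Bigl\{\max_{s,x}\lip{\phi_s(x,\cdot)},\ \frac1r\max_s\nrm{\phi_s}_\infty\Bigr\}.
\end{equation}
Call a function on a subset of $V$ \emph{$j$-smooth} if it is bounded by $O(d/r)$ and has Lipschitz constant $O(\lambda/r_j)$. If every $\phi_s(x,\cdot)$ is $j$-smooth, then \eqref{eq:flow} gives $\Tr\dv\phi\approx0$.

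\paragraph{Fibers.}
Let $\lag_j(x,z)$ be the distance between $u_j(x)$ and $u_j(z)$ in $B_j$. It is $2^{-j}$-Lipschitz in each variable. The \emph{fiber} of $x$ is
\[
V_j(x)=\{z\in V:u_j(z)=u_j(x)\}.
\]
A function $g$ on $V\times V$ is a \emph{test function of level $j$} if every $g(x,\cdot)$ is $j$-smooth and $g$ vanishes wherever $\lag_j>d/10$. Its \emph{outward flow}, for the free letters of level $j$, is
\[
\phi_s(x,z)=
\begin{cases}
g(x,z)&\text{if }\lag_j(sx,z)>\lag_j(x,z),\\
-g(sx,z)&\text{if }\lag_j(sx,z)<\lag_j(x,z),\\
0&\text{otherwise.}
\end{cases}
\]
If $\lag_j(x,z)\le d/10+1$, then by the girth bound all letters but at most one increase the lag. For larger lags $g$ and all $\phi_s$ vanish. Hence
\begin{equation}\label{eq:outward}
\nrm{\dv\phi-g}_\infty\le2\nrm{g}_\infty/N .
\end{equation}

The trace of a test function is essentially determined by its values on the fibers.

\begin{lemma}\label{lem:local}
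Let $g$ be a test function of level $j$ such that $|g(x,z)|=O(\lambda/r)$ whenever $x$ is good and $z\in V_j(x)$. Then $\Tr g\approx0$.
\end{lemma}

\begin{proof}
Set $g(x,\cdot)=0$ for bad $x$, and replace $g$ by $\operatorname{sign}(g)\max\{|g|-C\lambda/r,0\}$ for a suitable constant $C$. The result is a test function that vanishes on all fibers, and by \eqref{eq:small} the trace has changed by $O(\lambda^{-3})$. Let $\phi$ be its outward flow. By \eqref{eq:small}, \eqref{eq:flow} and \eqref{eq:outward}, it suffices to show that $\phi_s(x,\cdot)$ is $j$-smooth.

Consider an edge $zz'$ of $V$. We may assume that $\phi_s(x,\cdot)$ is nonzero at $z$ or at $z'$. Then the images of $x,sx,z,z'$ lie in a ball of $B_j$ of radius $d/10+2$, which is an isometrically embedded tree. If $u_j(z)$ and $u_j(z')$ are on the same side of the edge $\{u_j(x),u_j(sx)\}$, then the same case of the definition applies to both, and the Lipschitz bound is inherited from $g$. Otherwise one of $z,z'$ lies in $V_j(x)$ and the other in $V_j(sx)$, and both values are $0$.
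\end{proof}

A \emph{fiber function of level $j$} assigns to each good $x$ a $j$-smooth function $g(x,\cdot)$ on $V_j(x)$. It extends to a test function. To see this, apply McShane's theorem, multiply by a piecewise linear cutoff that is $1$ for $\lag_j\le d/20$ and $0$ for $\lag_j\ge d/10$, and use the zero function for bad $x$. Define $\tau_j(g)$ to be the trace of such an extension. By Lemma~\ref{lem:local}, $\tau_j$ is well defined and linear up to $\approx$.

\begin{lemma}\label{lem:fiberflow}
Fix a family of level $j$. Suppose that, whenever $x$ or $sx$ is good, $\phi_s(x,\cdot)$ is a $j$-smooth function on $V_j(x)\cup V_j(sx)$, and that $\phi_s(sx,\cdot)=-\phi_s(x,\cdot)$. Let $g$ be a fiber function of level $j$ with $g=\E_s\phi_s+O(\lambda/r)$ on $V_j(x)$ for all good $x$. Then $\tau_j(g)\approx0$.
\end{lemma}

\begin{proof}
For each $s$ and each unordered pair $\{x,sx\}$, extend $\phi_s(x,\cdot)$ to $V$ by McShane's theorem. Multiply it by a linear cutoff in $\min\{\lag_j(x,\cdot),\lag_j(sx,\cdot)\}$ that is $1$ at $0$ and vanishes from $d/20$ on. Define $\phi_s(sx,\cdot)$ by antisymmetry. Use the zero function if $sx=x$ or if both states are bad. The divergence of the resulting flow is a test function with trace $\approx0$. Apply Lemma~\ref{lem:local} to its difference from an extension of $g$.
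\end{proof}

The next lemma shows that a function has small trace if almost every move of $x$ leads ``outward'' from its support, in a sense that is stable under moves of $z$.

\begin{lemma}\label{lem:orient}
Fix a family of level $j$ and a flow $\omega$ with values in $\{-1,0,1\}$. Let $g:V\times V\to[0,1]$ be such that every $g(x,\cdot)$ is $j$-smooth. Suppose that the following holds whenever $x$ is good and either $g(x,z)\ne0$ or $g(s'x,z)\ne0$ for some $s'$ in the family:
\begin{quote}
for all but an $O(d^{-10})$ fraction of the involutions $s$, we have $\omega_s(x,z')=1$ for every $z'$ with $\dist(z,z')\le r_j$.
\end{quote}
Then $\Tr g\approx0$.
\end{lemma}

\begin{proof}
Put $\alpha_s(x,z)=\min\{1,\dist(z,\{z':\omega_s(x,z')\ne1\})/r_j\}$ and
\[
\phi_s(x,z)=g(x,z)\alpha_s(x,z)-g(sx,z)\alpha_s(sx,z).
\]
This flow is $j$-smooth in $z$, so $\Tr\dv\phi\approx0$. Let $x$ be good. If the hypothesis applies to $(x,z)$, then $\alpha_s(x,z)=1$ and $\alpha_s(sx,z)=0$ for all but an $O(d^{-10})$ fraction of the involutions. Thus $\dv\phi=g+O(d^{-10})$ at $(x,z)$. If it does not apply, both $g$ and $\dv\phi$ vanish at $(x,z)$. Now use \eqref{eq:small}.
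\end{proof}

\subsection{Frozen lamps}

\paragraph{Problem statement.}
For a level $j\ge1$ and states $x,z$, define the phase differences and their averages over sites by
\[
w_p(x,z)=h\bigl(\theta_{j,p}(z)-\theta_{j,p}(x)\bigr)\in\R/2\pi\Z,\qquad
W_i(x,z)=\lambda^{-5}\sum_{p:\,i(p)=i}\cos w_p(x,z).
\]
The agreement of the lamps in block $t$ is
\[
\beta_t(x,z)=\beta_{j,t}(x,z)=\frac1d\sum_iq_t(\xi_{j,i}(x))\,W_i(x,z).
\]
We omit the index $j$ when the level is clear. Fix a smooth function $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. For $0\le j\le\lambda$ put
\[
H_j=\prod_{l=j+1}^{\lambda}\chi(\beta_{l,1}).
\]
Thus $H_\lambda=1$ and $H_{j-1}=H_j\,\chi(\beta_{j,1})$. We will compare $\tau_j(H_j)$ with $\tau_{j-1}(H_{j-1})$. The following theorem is the first half of this comparison.

\begin{theorem}\label{thm:frozen}
For every $j\ge1$ we have $\tau_j(H_j)\approx\tau_j(H_j\chi(\beta_T))$, and
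\[
\tau_j(H_j\chi(\beta_{t+1}))\approx\tau_j(H_j\chi(\beta_t))\qquad(1\le t<T).
\]
\end{theorem}

\paragraph{Analysis.}
Put $\Lambda_t=\lambda^3(1+\delta_t/\sqrt d)$. The choice of parameters gives
\begin{equation}\label{eq:params}
\Lambda_t\le\min\Bigl\{\delta_t,\frac dr\Bigr\},\qquad
2\Lambda_tr\le\min\Bigl\{\frac d2,\frac{\delta_t^2}{\lambda^2}\Bigr\},\qquad
\frac{\Lambda_tr^2}{\delta_td}\le2\lambda^{-17}.
\end{equation}

\begin{lemma}\label{lem:short}
Let $x'$ be equal to $x$ or joined to it by an edge of level $j$. Let $z,z'\in V_j(x)\cup V_j(x')$ and write $\dist(z,z')=2^j\rho$. Let $H$ be the function equal to $H_j(x,\cdot)$ on $V_j(x)$ and to $H_j(x',\cdot)$ on $V_j(x')$.
\begin{enumerate}
\item[(a)] If $\rho\le d/2$, then $H(z)=H(z')$. If in addition $z$ and $z'$ are in different fibers, every shortest path between them uses the letter of the edge $xx'$.
\item[(b)] Suppose that $x$ is good, $j\ge1$, $t\ge1$ and $\rho\le\Lambda_tr$. Among the sites $i$ for which $\xi_{j,i}(x)$ is $t$-frozen, at most $4\lambda^2\rho^2/\delta_t^2$ have a lamp $p$ with $\theta_{j,p}(z)\ne\theta_{j,p}(z')$.
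\end{enumerate}
\end{lemma}

\begin{proof}
A shortest path from $z$ to $z'$ projects to a walk of length at most $\rho$ in $B_j$.

(a) By the girth bound, this walk reduces to the empty walk if the fibers are equal, and to the edge between them otherwise. For $l>j$, the change in $\theta_l$ along a path depends only on its reduced walk in $B_j$. It is therefore zero in the first case, and equal to the corresponding change between $x$ and $x'$ in the second. Also $\xi_l(x)=\xi_l(x')$ for $l>j$. So every factor of $H$ takes the same value at $z$ and $z'$.

(b) A lamp changes only while its site is active. If $\rho<1$, the walk in $B_j$ is empty and no $t$-frozen site becomes active. If $\rho\ge1$, we may prepend at most one edge to obtain a walk of length at most $2\rho$ from $u_j(x)$. Apply (P2), which is allowed by \eqref{eq:params}.
\end{proof}

Part (a) shows that $H_j$ is a fiber function. In the setting of part (b), $\beta_t(x,\cdot)$ and $\beta_t(x',\cdot)$ change between $z$ and $z'$ by
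\begin{equation}\label{eq:beta}
O\Bigl(\frac{\lambda^3\rho^2}{\delta_t^2d}\Bigr)=O\Bigl(\frac{\lambda^{-14}}{\delta_t}\cdot\frac\rho r\Bigr).
\end{equation}
Here we used Lemma~\ref{lem:funnel} and \eqref{eq:params}. If $t<T$, the same bound holds for $\beta_{t+1}$. In particular, for good $x$ and $t\ge1$, the $[0,1]$-valued function $H_j\chi(\beta_t)$ is $(1/r_j)$-Lipschitz on $V_j(x)$. So all the traces in Theorem~\ref{thm:frozen} are defined.

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
\emph{The gates.} For each lamp $p$, let $\sigma_p$ apply the letter $(j,p,\theta_{j,p}(x))$ to $x$ if that letter is open, and fix $x$ otherwise. The maps $\sigma_p$ form a family of level $j$. Put
\[
a_p(x,z)=q_T(\xi_{j,i(p)}(x))\bigl(1-\cos w_p(x,z)\bigr),\qquad U=\E_pa_p,\qquad
e_p=a_pH_j\frac{1-\chi(\beta_T)}{\max\{U,1/10\}} .
\]
If $x$ is good and $\chi(\beta_T)\ne1$, then (P1) gives $U\ge9/10-3/4>1/10$. Hence $\E_pe_p=H_j(1-\chi(\beta_T))$ for good $x$. Define $\phi_p(x,z)=e_p(x,z)$ for $z\in V_j(x)$, and $\phi_p(x,z)=-e_p(\sigma_px,z)$ for $z\in V_j(\sigma_px)$. If $\sigma_px=x$, both expressions are $0$.

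We check that $\phi_p(x,\cdot)$ is $j$-smooth when $x$ is good and $\sigma_px\ne x$. It is bounded by $O(\lambda)$, so only pairs $z,z'$ with $\rho\le r$ need attention. The site $i(p)$ is $T$-frozen and $\delta_T>r$. So $\theta_{j,p}$ is constant along a shortest path from $z$ to $z'$. If $z$ and $z'$ are in the same fiber, then $a_p$ and $H$ do not change, and $\beta_T$ and $U$ change by $O(\rho/r)$ by \eqref{eq:beta}. If they are in different fibers, the path uses the letter $(j,p,\theta_{j,p}(x))$ by Lemma~\ref{lem:short}(a). That letter must be open where it is used, so $\theta_{j,p}(z)=\theta_{j,p}(z')=\theta_{j,p}(x)$, and $\phi_p(x,\cdot)$ vanishes at both points. Lemma~\ref{lem:fiberflow} now gives the first claim.

\emph{From block $t+1$ to block $t$.} For a free letter $s$ of level $j$, put
\begin{equation}\label{eq:Z}
Z_{t,s}(x,z)=\frac1d\sum_i\bigl(\psi_t(\xi_{j,i}(sx))-\psi_t(\xi_{j,i}(x))\bigr)W_i(x,z).
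\end{equation}
Since $t\ge1$, only $t$-frozen sites contribute, and $W_i(sx,z)=W_i(x,z)$ at these sites. Hence $Z_{t,s}(sx,z)=-Z_{t,s}(x,z)$. Let $\tilde Z_s$ be $Z_{t,s}$ truncated to $[-\Lambda_t,\Lambda_t]$. Put
\[
M=\int_0^1\chi'\bigl((1-a)\beta_t+a\beta_{t+1}\bigr)\,da .
\]
Then $M$ is a bounded Lipschitz function of $(\beta_t,\beta_{t+1})$, and $\chi(\beta_{t+1})-\chi(\beta_t)=(\beta_{t+1}-\beta_t)M$. With $H$ as in Lemma~\ref{lem:short} for the edge $\{x,sx\}$, define
\[
\phi_s(x,z)=\tilde Z_s(x,z)\,\frac{M(x,z)+M(sx,z)}2\,H(z),\qquad z\in V_j(x)\cup V_j(sx).
\]
This is antisymmetric.

Let $x$ be good. To check smoothness, note that $\phi_s=O(\Lambda_t)$, so we may assume $\rho\le\Lambda_tr$. Then $H$ does not change between $z$ and $z'$. By Lemma~\ref{lem:short}(b) and \eqref{eq:params}, $\tilde Z_s$ changes by $O(\lambda^3\rho^2/(\delta_td))=O(\rho/r)$. By \eqref{eq:beta}, both values of $M$ change by $O(\rho/(\delta_tr))$, and $\Lambda_t\le\delta_t$. So $\phi_s(x,\cdot)$ is $j$-smooth.

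To compute the divergence, apply (P3) to $\psi_t$, $q_t$ and $q_{t+1}$, with $W=W(x,z)$. For all but an $O(d^{-10})$ fraction of the letters, no truncation occurs and
\[
|M(sx,z)-M(x,z)|=O\Bigl(\frac{\lambda}{\delta_t^2}+\frac{\lambda^2}{\delta_t\sqrt d}\Bigr).
\]
The product of this bound with $\Lambda_t$ is $O\bigl(\lambda^5(1/\delta_t+1/\sqrt d)^2\bigr)=O(1/r)$. Also $|Z_{t,s}|\le d$, and $\E_sZ_{t,s}=\beta_{t+1}-\beta_t+O(d^{-9})$. Therefore, on $V_j(x)$,
\[
\E_s\phi_s=H_j\bigl(\chi(\beta_{t+1})-\chi(\beta_t)\bigr)+O(1/r).
\]
Lemma~\ref{lem:fiberflow} gives the second claim.
\end{proof}

\subsection{Active lamps}

\paragraph{Problem statement.}
The second half of the comparison passes from block $1$ to the level below.

\begin{theorem}\label{thm:active}
For every $j\ge1$ we have $\tau_j(H_j\chi(\beta_{j,1}))\approx\tau_{j-1}(H_{j-1})$.
\end{theorem}

\paragraph{Analysis.}
Fix $j\ge1$. If $\dist(z,z')\le r_j$ and $x'$ is obtained from $x$ by at most two letters, then
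\begin{equation}\label{eq:stable}
\beta_t(x',z')=\beta_t(x,z)+o(1).
\end{equation}
Indeed, each letter applied to $x$ changes $\beta_t$ by $O(\lambda/\delta_0+\lambda h)$. A shortest path from $z$ to $z'$ projects to a walk of length at most $2r$ in $B_{j-1}$. By (G1) and Cauchy--Schwarz, it changes $\beta_t$ by $O(\lambda h\sqrt r)$.

The next lemma says that a follower who does not copy level $j-1$ cannot keep track of the active lamps for long. Let $\Omega$ be the set of pairs $(x,z)$ such that
\[
u_j(x)\text{ is good},\qquad\lag_j(x,z)\le2r,\qquad\lag_{j-1}(x,z)\ge d/30,\qquad\beta_0(x,z)\ge1/8 .
\]
Call two pairs in $\Omega$ adjacent if one is obtained from the other by applying a free letter of level $j-1$ to $x$, or by moving $z$ along one edge of $V$.

\begin{lemma}\label{lem:component}
If $(x_0,z_0)$ and $(x,z)$ are in the same connected component of $\Omega$, then $\lag_{j-1}(x_0,x)\le d/1000$.
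\end{lemma}

\begin{proof}
Follow a path in $\Omega$ from $(x_0,z_0)$. The vertex $u=u_j(x)$ stays constant along it. Let $\xi$ be its level-$j$ position vector. The two states trace walks in $B_{j-1}$. Let $\ell$ be the sum of the lengths of the reductions of these walks. It starts at $0$ and changes by at most $1$ per step. Put $m=\lfloor d/10^6\rfloor$. It suffices to show that $\ell$ never reaches $1000m$.

Suppose that it does. For $1\le a\le1000$, let $(x_a,z_a)$ be the first pair at which $\ell=am$, and put $w^a=w(x_a,z_a)$. Fix $a<b$. Let $\gamma$ and $\gamma'$ be the reductions of the walks traced by $x$ and $z$ between these two times. Their total length lies between $m$ and $2000m$. They are disjoint, since their starting points are at distance at least $d/30$. Moreover,
\[
w^b-w^a=hv_j(\gamma')-hv_j(\gamma).
\]

Every vertex of $\gamma$ or $\gamma'$ was visited by the path in $\Omega$, so its image in $B_j$ is within distance $2r$ of $u$. Consider the sites with $q_0(\xi_i)>0$. By (P2) and Lemma~\ref{lem:funnel}(c), at most $4\lambda^2r^2/\delta_0^2\le r$ of them are inactive at any one such vertex. So each edge of $\gamma$ or $\gamma'$ leaves the lamps of at most $2r$ of these sites unmoved. By averaging, all but $4r$ of the sites have their lamps moved by at least half of the edges. In the notation of (G2), their lamps have $m_p\ge m/2$, and so $(\cos h)^{m_p}\le e^{-h^2m/4}=o(1)$. The remaining sites have total weight $O(r\lambda/d)=o(1)$. Hence (G2) and (P1) give
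\begin{equation}\label{eq:orth}
\frac1D\sum_pq_0(\xi_{i(p)})\cos(w^b_p-w^a_p)\le2\cdot10^{-4}.
\end{equation}

Regard $A_a=(\cos w^a_p,\sin w^a_p)_p$ and $A_0=(1,0)_p$ as vectors in the Euclidean space with weights $q_0(\xi_{i(p)})/D$. Their squared norms are at most $1.1$, by (P1). Also $\iprd{A_a,A_0}=\beta_0(x_a,z_a)\ge1/8$. By Cauchy--Schwarz and \eqref{eq:orth},
\[
125^2\le\Bigl\langle\sum_{a=1}^{1000}A_a,A_0\Bigr\rangle^2\le1.1\,(1100+200),
\]
which is false.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:active}]
Put $g(x,\cdot)=0$ for bad $x$. For good $x$, put
\[
g(x,z)=\max\Bigl\{0,\ \max_{z_0\in V_j(x)}\bigl(H_{j-1}(x,z_0)-\dist(z,z_0)/r_j\bigr)\Bigr\}.
\]
Recall that $H_{j-1}=H_j\chi(\beta_1)$ is $(1/r_j)$-Lipschitz on $V_j(x)$. So $g$ is a test function of level $j$ that extends it, and $\Tr g\approx\tau_j(H_j\chi(\beta_1))$. By \eqref{eq:stable}, on the support of $g$ we have $\lag_j\le r$ and $\beta_1\ge1/2-o(1)$.

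Let $\eta$ be a piecewise linear function of $\lag_{j-1}$ that is $1$ up to $d/20$ and $0$ from $d/10$ on. Let
\[
\zeta(x,z)=\min\bigl\{1,\ \dist(z,\{z':\beta_0(x,z')\le1/4\})/r_j\bigr\}.
\]
Split $g$ into three $[0,1]$-valued functions, each $j$-smooth in $z$:
\[
g=g\eta+g(1-\eta)\zeta+g(1-\eta)(1-\zeta)=g_1+g_2+g_3 .
\]
The function $g_1$ is a test function of level $j-1$. For good $x$ it equals $H_{j-1}$ on $V_{j-1}(x)\subset V_j(x)$. So $\Tr g_1\approx\tau_{j-1}(H_{j-1})$. It remains to show that $\Tr g_2\approx0$ and $\Tr g_3\approx0$.

\emph{The function $g_2$.} On its support, $u_j(x)$ is good, $\lag_j\le r$, $\lag_{j-1}>d/20$ and $\beta_0>1/4$. We apply Lemma~\ref{lem:orient} to the free letters of level $j-1$. Choose a root pair in each component of $\Omega$. If $(x,z)$ and $(sx,z)$ both lie in $\Omega$, let $(x_0,z_0)$ be the root of their component and put
\[
\omega_s(x,z)=\lag_{j-1}(x_0,sx)-\lag_{j-1}(x_0,x).
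\]
Otherwise put $\omega_s(x,z)=0$. Suppose that $(x,z)$ or some $(s'x,z)$ is in the support of $g_2$. By \eqref{eq:stable}, all pairs $(x,z')$ and $(sx,z')$ with $\dist(z,z')\le r_j$ lie in $\Omega$, and hence in a single component. By Lemma~\ref{lem:component} and the girth bound, all letters $s$ but at most one increase the distance from the root. So Lemma~\ref{lem:orient} gives $\Tr g_2\approx0$.

\emph{The function $g_3$.} On its support, \eqref{eq:stable} gives $\beta_0\le1/4+o(1)$, and therefore $\beta_1-\beta_0\ge1/4-o(1)$. We apply Lemma~\ref{lem:orient} to the free letters of level $j$. With $Z_{0,s}$ defined by \eqref{eq:Z}, put
\[
\omega_s(x,z)=\operatorname{sign}\bigl(Z_{0,s}(x,z)-Z_{0,s}(sx,z)\bigr).
\]
One letter changes each $W_i$ by at most $h$. So for all $x$ and $z$,
\begin{equation}\label{eq:anti}
Z_{0,s}(x,z)+Z_{0,s}(sx,z)=O(\lambda\delta_0h)=o(1).
\end{equation}
Let $x$ be good, and suppose that $(x,z)$ or some $(s'x,z)$ is in the support of $g_3$. Then $\beta_1-\beta_0\ge1/5$ at $(x,z)$. By (P3), all but an $O(d^{-10})$ fraction of the letters satisfy
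\[
Z_{0,s}(x,z)\ge\frac15-O\Bigl(\frac{\lambda^2\delta_0}{\sqrt d}\Bigr)\ge\frac16 .
\]
Now apply (P4) with $w=w(x,z)$ and $u'=u_{j-1}(z)$. After discarding at most $d$ more letters, we have $Z_{0,s}(x,z')\ge1/7$ for every $z'$ with $\dist(z,z')\le r_j$. By \eqref{eq:anti}, $\omega_s(x,z')=1$ for these $s$ and $z'$. Hence $\Tr g_3\approx0$.
\end{proof}

\subsection{The two ends of the tower}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At the top level, $H_\lambda=1$ extends to the test function $g=\max\{0,1-10\lag_\lambda/d\}$. Since $2^\lambda=d$, this function is $(10/d^2)$-Lipschitz in $z$. Also $g(x,x)=1$. The second bound in \eqref{eq:kernel} gives $|\Tr g-1|\le20Kr/d^2$. Thus $\tau_\lambda(H_\lambda)\approx1$.

At the bottom level, extend $H_0$ to a test function bounded by $1$. Its outward flow is also bounded by $1$. By \eqref{eq:outward} and the supremum bound in \eqref{eq:flow}, its trace is $O(K/r+K/N)$. Thus $\tau_0(H_0)\approx0$.

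Theorems~\ref{thm:frozen} and~\ref{thm:active} connect these two traces by $\lambda(T+1)$ relations, each with error $O(\lambda^{-3})$. So $1=O(1/\lambda)$, which is false for large $d$. Hence every $K$-Lipschitz map $F:X\to Y$ differs from $f$ by more than $Kr$ at some point of $S$.

Divide the metric of $X$ and the norm of $Y$ by $r$. Every point of $X$ is now within distance $1$ of $S$, and the error is more than $K$. Given $n$, take the largest power $d$ of $8$ for which the bound \eqref{eq:size} guarantees $|V|\le n$. Then $d=\Omega(\log n/(\log\log n)^7)$, and $K=d^{2/3}/\lambda^{14}\ge K_n$ for a suitable constant $c$.
\end{proof}

\section{Discussion and Conclusions}

We have shown that extension from $n$ points can increase the Lipschitz constant by a factor $(\log n)^{2/3-o(1)}$. The $O(\sqrt{\log n})$ guarantee that holds when one of the two spaces is Hilbertian therefore does not carry over to regression with general metrics and norms.

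The result does not determine $\aext(n)$: its exponent lies between $2/3$ and $1$. In our argument the limit comes from a single level of the tower. Property (P2) is useful only when $r\ll\delta_0^2$, and the proof of (P4) requires $r\delta_0\ll d$. The stacking of the levels costs only logarithmic factors, so a stronger link between two consecutive levels is the natural place to look for a larger exponent. We did not optimize the power of $\log\log n$.

\appendix

\section{Quoted results}\label{app:quoted}

Besides Hoeffding's inequality, we use the following three results.

\begin{theorem}[\citealp{ES}]\label{thm:girth}
For all $k,g\ge3$ there is a $k$-regular graph of girth at least $g$ with at most $4k^g$ vertices. Consequently, there is a properly $k$-edge-colored $k$-regular graph of girth at least $g$ with at most $8k^g$ vertices.
\end{theorem}

The second statement follows by passing to the bipartite double cover and applying K\H{o}nig's edge-coloring theorem.

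\begin{theorem}[\citealp{Carne,Varopoulos}]\label{thm:CV}
Let $P$ be a symmetric stochastic matrix indexed by the vertices of a finite connected graph, supported on its edges and on the diagonal. Then
\[
P^m(\xi,\xi')\le2\exp\bigl(-\dist(\xi,\xi')^2/(2m)\bigr).
\]
\end{theorem}

\begin{theorem}[\citealp{VC}]\label{thm:VC}
Draw $N$ independent points from a probability distribution on $\R^k$. With probability at least $1-8(N+1)^{k+1}e^{-N\eps^2/32}$, the empirical measure of every half-space is within $\eps$ of its probability.
\end{theorem}

\section{The random labels}\label{app:labels}

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
A walk in a base graph is specified by its starting vertex and its sequence of letters. A reduced walk of length at most $d$ repeats no edge, either in the base graph or in its projection to $\Gamma$. There are $\exp(O(d\lambda^2))$ walks of length at most $d$.

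\emph{(G1).} Condition on the color vectors and fix $\gamma$. The entries of $v_j(\gamma)$ are independent, and each is a sum of at most $m$ independent signs. So $\exp(v_j(\gamma)_p^2/(4m))$ has expectation at most $\sqrt2$. By Markov's inequality, the bound fails with probability at most $(\sqrt2/e)^D$. A union bound shows that (G1) fails with probability $e^{-\Omega(D)}$.

\emph{(G2).} Condition on the color vectors and fix $\gamma,\gamma',\xi$. The $D$ terms are independent, have mean zero and are bounded by $O(\lambda)$. So the bound fails with probability $\exp(-\Omega(D/\lambda^2))=\exp(-\Omega(d\lambda^3))$. There are only $\exp(O(d\lambda^2))$ choices of $\gamma,\gamma',\xi$.

\emph{(P1).} For a uniformly random state, the positions $\xi_i$ are independent and uniform on $\Phi$. By Lemma~\ref{lem:funnel}(a) and Hoeffding's inequality, (P1) fails for an $\exp(-\Omega(d/\lambda^2))$ fraction of the states.

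Now fix $j$ and a vertex $u$ of $B_j$. We show that each of (P2), (P3) and (P4) fails at $u$ with probability $\exp(-\Omega(\lambda^2))$.

\emph{(P2).} Fix $t$ and a walk from $u$ whose length $\rho\ge1$ is in the stated range. At any vertex of the walk, the position of site $i$ is obtained from $\xi_i$ by applying at most $\rho$ independent uniform colors, namely those on the reduced walk to that vertex. By Theorem~\ref{thm:CV}, site $i$ ever reaches distance $\delta_t$ with probability at most $2\rho|\Phi|\exp(-\delta_t^2/(2\rho))$. Different sites are independent, and $\delta_t^2/\rho\ge\lambda^2$. So the probability that at least $k$ sites do so is at most
\[
\bigl(2d^3e^{-\delta_t^2/(2\rho)}\bigr)^k\le e^{-k\delta_t^2/(4\rho)} .
\]
For $k>\lambda^2\rho^2/\delta_t^2$, this is at most $e^{-\lambda^2\rho/4}$. Sum over the at most $d^{31\rho}$ walks, and then over $\rho$ and $t$.

\emph{(P3).} The color vectors of the $N$ free letters at $u$ are independent and uniform. Encode each by its indicator vector in $\{0,1\}^{3d}$. For any $\psi$ and $W$, the quantity $Z_s$ is a linear function of this vector. By Theorem~\ref{thm:VC} with $\eps=d^{-10}$, except with probability $e^{-d}$, the empirical tail probabilities of all these functions are within $d^{-10}$ of the true ones.

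For a uniform color vector, $Z_s$ is an average of $d$ independent terms in $[-G,G]$, and its mean is $\bar Z$. So it deviates from $\bar Z$ by more than $G\lambda/\sqrt d$ with probability at most $2e^{-\lambda^2/2}$. This gives the second assertion. Integrating the tail probabilities over $[-G,G]$ gives the first.

\emph{(P4).} Put $\eps^s_i=\psi_0(\xi_i^s)-\psi_0(\xi_i)$. These variables are independent over $s$ and $i$. They have means $O(\lambda)$ and are bounded by $G=C\lambda\delta_0$, for a suitable constant $C$. For $s\ne s'$, the inner product $\iprd{\eps^s,\eps^{s'}}$ has mean $O(\lambda^2d)$, which is at most $G^2\lambda\sqrt d$ in absolute value. By Hoeffding's inequality, except with probability $\exp(-\Omega(\lambda^2))$,
\[
|\iprd{\eps^s,\eps^{s'}}|\le2G^2\lambda\sqrt d\qquad\text{for all }s\ne s'.
\]
Condition on color vectors with this property, and put $m=\lceil d/r\rceil$. Since $m\le\sqrt d/(2\lambda)$, any $k\le m$ distinct letters satisfy
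\begin{equation}\label{eq:gram}
\nrm{\pm\eps^{s_1}\pm\dots\pm\eps^{s_k}}_2^2\le2kG^2d .
\end{equation}

Fix a vertex $u'$ of $B_{j-1}$, distinct letters $s_1,\dots,s_m$, signs $\sigma_1,\dots,\sigma_m$, reduced walks $\gamma_1,\dots,\gamma_m$ from $u'$ of length at most $2r$, and a vector $b\in\{-1,1\}^D$. Consider
\[
J=\sum_{a=1}^m\sigma_a\sum_pb_p\,\eps^{s_a}_{i(p)}\,v(\gamma_a)_p .
\]
This is a linear combination of the independent signs $v(e)_p$. By \eqref{eq:gram}, an edge used by $k$ of the walks contributes at most $2kG^2D$ to the sum of the squared coefficients. So that sum is at most $2G^2D\cdot2rm\le8G^2Dd$. Hence $J>6GD\sqrt d$ with probability at most $e^{-2D}$. There are $2^D\exp(O(d\lambda^2))\le e^D$ choices of the data. So, except with probability $e^{-D}$, we have $J\le6GD\sqrt d$ for all of them. By convexity, this then holds for all $b\in[-1,1]^D$.

Assume this bound and (G1), and fix $w$ and $u'$. By Taylor's theorem, the expression inside the absolute value in (P4) equals
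\[
-\frac hD\sum_p\eps^s_{i(p)}\sin(w_p)\,v(\gamma)_p+O(Gh^2r),
\]
and $Gh^2r=O(\lambda^{-7})$. Suppose that $m$ distinct letters violate the bound in (P4), each with its own walk. Take $b_p=\sin w_p$ and choose the signs $\sigma_a$ so that all $m$ contributions to $J$ are nonnegative. Then
\[
\frac m{200}\le\frac hD\,J\le6hG\sqrt d=O(\lambda^2d^{1/3}).
\]
This contradicts $m\ge\lambda^{10}d^{1/3}$. So fewer than $m\le d$ letters violate the bound.

The expected fraction of bad states is therefore $\exp(-\Omega(\lambda^2))$. By Markov's inequality, with probability $1-o(1)$ this fraction is at most $d^{-10}$ and both (G1) and (G2) hold.
\end{proof}

\end{document}
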